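# When Correction Backfires: Stability and an Order Barrier for Optimal Linear Leaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LEAP sampler of Zheng et al. replaces every second evaluation of a diffusion model by a least-squares prediction from the last $r$ outputs. The coefficients are fitted on true outputs, but during sampling the predictions are written back into the history buffer. We ask whether the interleaved evaluations keep the resulting error under control, and show that they can amplify it exponentially. For every mixture of two or more Gaussians with shared spherical covariance, with exact scores and $r\ge3$, the unregularized $N$-step sampler returns a point of norm $\cot(\pi/2r)^{N+o(N)}$. We determine which prediction-to-correction ratios converge and locate the critical ridge penalty for the default window. We also prove an order barrier: recycling predictions cannot raise the order of a stable rule. A masked regression attains the barrier. For stationary outputs at a fixed step size, we give a sharp spectral criterion for stability.

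## 1 Introduction

Diffusion models generate data by integrating an ordinary differential equation (ODE), at the price of one network evaluation per step [2]. Their trajectories are nearly low-dimensional and similar across samples [3, 4], and several training-free methods save evaluations by extrapolating earlier outputs [1, 5, 6].

LEAP [1] learns its extrapolation coefficients by regression on reference trajectories. It then alternates predictions with true evaluations, which are meant to remove drift. However, the regression only sees buffers of true outputs, whereas about half of the sampler's buffer consists of its own predictions. The geometric theory in [1] supports the regression and does not address this feedback. *Does correcting an optimal linear leap keep it stable?*

To answer this question, we analyze the whole procedure, including the regression and the nonlinear sampler. On a fine grid the unregularized coefficients approach polynomial extrapolation, whatever the mixture. Left alone, that rule spreads an error polynomially. Resetting every second buffer entry to its true value makes the error oscillate, and the rule then amplifies it exponentially.

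Our contributions are the following:

- We express the amplification of polynomial extrapolation under any evaluation schedule as a count of words with prescribed ascents.
- We prove convergence and divergence theorems for LEAP, with exact growth rates, on the mixture class studied in [1].
- We prove a sharp order barrier for rules that recycle predictions, and attain it with a sampler that converges for every window size.
- We give a stability criterion at a fixed step size for stationary outputs.

## 2 Preliminary

***Diffusion Models***. Time $u\in[0,1]$ runs from noise to data. As in [1], the data law is $\sum_{s=1}^J\pi_s\mathcal N(\mu_s,\sigma_0^2I_d)$ with $\pi_s>0$. We assume that $J\ge2$ and that the means are distinct. The marginal at time $u$ is $\sum_s\pi_s\mathcal N(\alpha(u)\mu_s,\nu(u)^2I_d)$.

We take $\alpha,\nu$ positive and real-analytic near $[0,1]$, and assume that $\kappa=\alpha/\nu$ has $\kappa'>0$. This covers analytic variance-preserving schedules with $\sigma_0>0$, and flow matching with its endpoints trimmed. If $\mathbf m(x,u)$ is the posterior mean of the component center, the probability flow ODE reads $(x/\nu)'=\kappa'\mathbf m$.

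The model output is $f=\psi_0(u)x+\psi_1(u)\mathbf m$, with analytic coefficients and $\psi_1$ nowhere zero. The exact score and the exact velocity are examples. The function $f$ is globally Lipschitz in $x$, and the ODE becomes
$$x'=b_0(u)x+b_1(u)f(x,u),\qquad b_1\ne0 .$$

***Optimal Linear Leaps***. A *rule* with window $r$ is a real polynomial $A(z)=\sum_{j=0}^ra_jz^j$ with $a_0=1$. It predicts $g_n$ by $-\sum_{j\ge1}a_jg_{n-j}$. Its *order* is the multiplicity of the zero $z=1$, so a rule of order $p$ is exact on polynomials of degree below $p$.

Let $h=1/N$ and $u_n=nh$. Let $f^{(i)}_n$ be the outputs along $M$ reference trajectories, which may be exact solutions or Euler runs on this grid. The coefficient bank of [1] is
$$A_n=\arg\min_A\ \sum_{i=1}^M\Big|\sum_{j=0}^ra_jf^{(i)}_{n-j}\Big|^2+\lambda\,\Pi(A),\qquad \Pi(A)=\sum_{j=0}^{r-1}\Big(\sum_{l>j}a_l\Big)^2. \tag{1}$$
Here $\Pi$ is the squared norm of the coefficients in the difference basis of [1].

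The schedule $P{:}C$, with $P,C\ge1$, evaluates the model at steps $0,\dots,r-1$. It then repeats $P$ predictions followed by $C$ evaluations. Its period is $L=P+C$, and we take $N-r$ divisible by $L$. With Euler as base solver, the sampler is
$$x_{n+1}=x_n+h\big(b_0(u_n)x_n+b_1(u_n)g_n\big),\qquad g_n=\begin{cases}f(x_n,u_n),&n\text{ evaluated},\\ -\sum_{j\ge1}a_{n,j}g_{n-j},&n\text{ predicted}.\end{cases}$$
The defaults in [1] are $r=5$, $M=32$ and the schedule $1{:}1$. We write $\bar x_n$ for the Euler run from $x_0$ that evaluates every step. The point $x_0$ and the initial points of the references are independent and have densities.

***Stability***. The *defect* is $e_n=g_n-f(x_n,u_n)$. For a fixed rule, its homogeneous dynamics are
$$e_n=0\quad(n\text{ evaluated}),\qquad \sum_{j=0}^ra_je_{n-j}=0\quad(n\text{ predicted}). \tag{2}$$
The *growth factor* $\rho(A)$ is the $L$-th root of the spectral radius of one period of (2). We call $A$ *stable* if $\rho(A)<1$. For a schedule $1{:}C$, the nonzero eigenvalues are the reciprocals of the zeros of the *recycled part*
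$$E(\zeta)=\sum_ja_{Lj}\zeta^j .$$

## 3 Methodology

This section states the results and sketches the main arguments. Complete proofs are in Appendix A.

### 3.1 The Error Dynamics of Corrected Leaps

We begin with polynomial extrapolation, $A=(1-z)^r$, which will be the limit of the unregularized bank.

**Theorem 3.1 (Exact amplification).** *Let $A=(1-z)^r$ and take any schedule, periodic or not. Insert a unit defect at a predicted step $n_0$, with no earlier defects, and continue by (2). At a later predicted step $n$, $|e_n|$ is the number of words $(i_{n_0},\dots,i_{n-1})$ over $\{0,\dots,r-1\}$ in which $i_j>i_{j-1}$ exactly when step $j$ is evaluated. In particular,*
$$\prod_j\binom{r-1}{\ell_j}\le|e_n|\le\prod_j\binom r{\ell_j+1},$$
*where $j$ runs over the predicted steps in $[n_0,n)$ and $\ell_j$ is the number of consecutive evaluations that follow $j$.*

**Corollary 3.2 (Growth factors).** *For $A=(1-z)^r$ and the schedule $P{:}C$, we have $\rho=0$ if $C\ge r$, $\rho=1$ if $(P,C)=(1,r-1)$, and $\rho>1$ otherwise. For the schedule $1{:}1$, $\rho=\cot(\pi/2r)$.*

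**Remark**. With no evaluations the count is $\binom{n-n_0+r-1}{r-1}$, a polynomial. Every burst of between $1$ and $r-2$ evaluations multiplies the lower bound by at least $r-1$, while a burst of $r$ erases the defect.

### 3.2 Convergence and Divergence of the Sampler

Let $A_{r,p}$ minimize $\Pi$ among rules of order at least $p$, so that $A_{r,r}=(1-z)^r$. For $1\le p\le r$, we say that $\lambda=\lambda_N\ge0$ is in *regime $p$* if $\lambda=o(h^{2p-2})$ and, when $p<r$, also $h^{2p}=o(\lambda)$. The choice $\lambda=0$ is in regime $r$.

**Theorem 3.3 (Closed-loop dichotomy).** *Let $M\ge2r+2$, let $\lambda$ be in regime $p$, and suppose that $p=r$ or $P=1$. Put $\rho=\rho(A_{r,p})$. For almost every reference set, $A_n\to A_{r,p}$ uniformly in $n$ as $N\to\infty$, and the following hold.*

*(a) If $\rho<1$, then $|x_N-\bar x_N|=O(h^p+\sqrt\lambda)$ for every $x_0$.*

*(b) If $\rho>1$, then $N^{-1}\log\max_n|x_n|\to\log\rho$ in probability over $x_0$. If moreover $p=r$, then $N^{-1}\log|x_N|\to\log\rho$ in probability.*

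**Corollary 3.4 (Classification of schedules).** *Let $\lambda=0$ and $M\ge2r+2$. For almost every reference set, the output of LEAP converges in probability to that of the ODE if and only if $C\ge r$ or $(P,C)=(1,r-1)$. For the schedule $1{:}1$ and $r\ge3$,*
$$|x_N|^{1/N}\xrightarrow{\ \mathbb P\ }\cot\frac{\pi}{2r}.$$

*Proof sketch.* The time derivatives of the output are linearly independent as functions of the sample, however low-dimensional each trajectory is. A small residual therefore forces the order conditions, which identifies the limit of the bank. The same independence shows that the first truncation errors excite the growing mode almost surely. An invariant cone carries this growth through the nonlinear sampler.

**Remark**. Neither the limiting bank nor the growth rate depends on the dimension, the mixture or the noise schedule.

### 3.3 An Order Barrier and Masked Leaps

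One might hope that a better objective would give a rule that is both stable and of high order. Under the schedule $1{:}C$, after the initial steps, the window contains
$$q=r-\lfloor r/L\rfloor$$
true evaluations. The remaining entries cannot raise the order.

**Theorem 3.5 (Order barrier).** *Under the schedule $1{:}C$, every stable rule has order at most $q$. If $L\nmid r$, the same holds for every rule with $\rho\le1$. Order $q$ is attained by a rule with $\rho=0$.*

*Proof sketch.* A rule of order above $q$ is exact on the polynomial that vanishes at the evaluated lags. This is one linear condition on $E$. We write it as the vanishing of an expectation over independent Beta variables, and show that stability makes this expectation positive.

When $L\nmid r$, Theorems 3.3 and 3.5 imply that LEAP diverges in every regime $p>q$. They also suggest a repair. The *masked bank* solves (1) under the constraints $a_L=a_{2L}=\dots=0$, and the sampler is unchanged.

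**Corollary 3.6 (Masked leaps).** *Let $M\ge2r+2$ and $0\le\lambda\le1$, and use the masked bank with the schedule $1{:}C$. For almost every reference set and every $x_0$, $|x_N-\bar x_N|=O(h^q+\sqrt\lambda)$.*

**Remark**. The barrier concerns a fixed rule, which is what (1) produces in each regime. Rapidly switching coefficients can evade it. Under $1{:}1$, alternating the fourth-order rules $(1-z)^4(1+\frac14z)$ and $(1-z)^4(1+\frac{29}{16}z)$ makes (2) nilpotent, although $q=3$.

### 3.4 Stability at a Fixed Step Size

The instability does not require $h\to0$. To show this, we replace the mixture by an idealized stationary model in which the Gram matrix of the reference outputs is
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(n-n')\omega}S(\omega)\,d\omega .$$
We assume that $S$ is smooth, even and positive, and that slow oscillations dominate their aliases:
$$\gamma(\omega):=\log\frac{S(\omega)}{S(\pi-\omega)}>0\qquad(0\le\omega<\pi/2).$$
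Let $A^{(r)}$ be the least-squares rule with window $r$ and $\lambda=0$. For $0\le\vartheta\le\pi/2$ define
$$\Phi(\vartheta)=\frac1\pi\int_0^{\pi/2}\gamma(\omega)\frac{\sin\vartheta\cos\omega}{1-\sin^2\vartheta\sin^2\omega}\,d\omega .$$

**Theorem 3.7 (Spectral criterion).** *Use the schedule $1{:}1$, and let $\Theta=\int_0^{\pi/2}\gamma(\omega)\sec\omega\,d\omega$. If $\Theta<\pi^2$, then $A^{(r)}$ is stable for all large $r$. If $\Theta>\pi^2$, then $\rho(A^{(r)})\to\cot(\vartheta/2)>1$ as $r\to\infty$, where $\vartheta$ is the unique solution of $\Phi(\vartheta)=\pi$.*

**Corollary 3.8 (Residual test).** *Let $R_1$ and $R_2$ be the infinite-window root-mean-square regression residuals on the full grid and on every second grid point. If $R_2/R_1\ge e^{\pi/2}\approx4.81$, then $\rho(A^{(r)})>1$ for all large $r$. The constant cannot be lowered.*

**Remark**. In this model a long-window leap is stable only if halving the step improves the regression by a moderate factor. The residual test needs only the reference trajectories.

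## 4 Worked Examples

All values below are computed from closed forms. We have not run experiments on neural models.

### 4.1 Main Results

For $r=5$, $\lambda=0$ and the schedule $1{:}1$, the limiting recycled part is $1+10\zeta+5\zeta^2$. A unit defect grows as follows.

| Steps after the defect | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| No corrections | 15 | 70 | 210 | 495 | 1001 |
| Every second step corrected | 10 | 95 | 900 | 8525 | 80750 |

The asymptotic factor per model evaluation is $5+2\sqrt5\approx9.47$.

### 4.2 Ablation Study

(a) **Window Size and Schedule.** The growth factors for $\lambda=0$ are:

| Schedule | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|
| $1{:}1$ | $1$ | $\sqrt3$ | $1+\sqrt2$ | $\cot(\pi/10)$ |
| $1{:}2$ | $0$ | $1$ | $4^{1/3}$ | $10^{1/3}$ |
| $1{:}3$ | $0$ | $0$ | $1$ | $5^{1/4}$ |

(b) **Penalty Strength.** Take $r=5$, the schedule $1{:}1$ and $\lambda=N^{-\beta}$. If $A=(1-z)B$, then $\Pi(A)=\sum_jB_j^2$. By Lagrange multipliers, $A_{5,p}$ is characterized by $(1-z)^{p-1}\mid B$ together with $B_j$ being a polynomial of degree at most $p-2$ in $j\in\{1,\dots,4\}$.

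| $\beta$ | $p$ | $(B_1,\dots,B_4)$ | $E(\zeta)$ | $\rho$ |
|---|---|---|---|---|
| $(0,2)$ | 1 | $(0,0,0,0)$ | $1$ | $0$ |
| $(2,4)$ | 2 | $-\frac14(1,1,1,1)$ | $1$ | $0$ |
| $(4,6)$ | 3 | $\frac12(-2,-1,0,1)$ | $1+\frac12\zeta+\frac12\zeta^2$ | $0.841$ |
| $(6,8)$ | 4 | $\frac14(-9,3,5,-3)$ | $1+3\zeta-2\zeta^2$ | $1.887$ |
| $(8,\infty)$ | 5 | $(-4,6,-4,1)$ | $1+10\zeta+5\zeta^2$ | $3.078$ |

Apart from the boundary exponents, which we do not treat, the sampler converges for $0<\beta<6$ and its iterates blow up exponentially for $\beta>6$. The transition occurs exactly where the order passes the barrier $q=3$.

These asymptotic statements do not contradict the experiments of [1], which use few steps, a fixed penalty, and neural outputs whose projection errors are several percent.

## 5 Related Works

***Extrapolation in diffusion sampling***. Zheng et al. [1] introduced the sampler and the regression studied here, and proved geometric properties of exact trajectories. The closest stability analysis is that of ZEUS [5], whose recycled two-point predictor is, under $1{:}1$, our marginal case $r=2$. Its authors observe that a third-order predictor performs worse, and show that one extrapolation of order $k$ multiplies noise variance by a factor exponential in $k$. That factor does not depend on $N$, and it is present for stable rules too. JOEP [7] bounds the feedback caused by displaced model queries. Our results concern the feedback through the buffer. They give matching upper and lower growth rates in $N$, and they apply to fitted coefficients.

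***Stability of linear recursions***. Albertos, Sanchis and Sala [8] studied predictors that replace missing measurements by their own estimates, and analyzed error dynamics of the form (2) under periodic sampling. Theorem 3.5 is an analogue of Dahlquist's first barrier [9] and borrows his device of turning a root condition into positivity of coefficients. Here the root condition falls on a multisection of the rule. The divergence of high-degree spline integrators [10] is a similar phenomenon. Counting words with prescribed ascents is classical, through ribbon Schur functions [11], and the proof of Theorem 3.7 uses a form of Bode's gain–phase relation [12]. We know of no earlier classification of schedules, order barrier or spectral threshold for recycled predictions.

## 6 Conclusion

A small regression residual does not make a linear leap safe, and short bursts of corrections can turn polynomial drift into exponential growth. We computed this growth for Gaussian mixtures and identified three ways to restore convergence: long enough bursts of evaluations, a sufficient ridge penalty, or masking the recycled entries. It remains to measure how close the banks fitted to neural models lie to the stability boundary.

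## A Proofs for Section 3

### A.1 Notations

We write $\nabla e_n=e_n-e_{n-1}$, and $D$ for the time derivative along the ODE. Constants $K$, including those in $O(\cdot)$, may depend on the model, $r$, the schedule, the references and $x_0$. They never depend on $N$, $n$ or $\lambda$. Throughout, $N$ is sufficiently large.

### A.2 Structural lemmas

**Lemma A.1 (Independence of derivatives).** *For every $u\in[0,1]$, the functions $D^kf(\cdot,u)$, $k\ge0$, are linearly independent.*

*Proof.* Choose $v$ such that the numbers $\langle v,\mu_s\rangle$ are distinct, and label them in decreasing order. For $s\ge2$ put
$$\delta_s=\mu_s-\mu_1,\qquad w=x/\nu-\kappa\mu_1,\qquad z_s=\frac{\pi_s}{\pi_1}e^{\kappa\langle w,\delta_s\rangle-\kappa^2|\delta_s|^2/2}.$$
Then $\mathbf m=\mu_1+\mathbf n(z)$, where $\mathbf n(z)=\sum_sz_s\delta_s/(1+\sum_sz_s)$. Along the ODE,
$$w'=\kappa'\mathbf n(z),\qquad z_s'=\kappa'z_s\big(\langle w,\delta_s\rangle-\kappa|\delta_s|^2+\kappa\langle\mathbf n(z),\delta_s\rangle\big).$$
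Starting from $f=\psi_0\nu w+(\psi_0\alpha+\psi_1)\mu_1+\psi_1\mathbf n(z)$, induction on $k$ gives
$$D^kf=(\psi_0\nu)^{(k)}w+(\psi_0\alpha+\psi_1)^{(k)}\mu_1+\sum_sz_s\,p_{k,s}(\langle w,\delta_s\rangle,u)\,\delta_s+\mathcal R_k .$$
Here $p_{k,s}(\cdot,u)$ is a polynomial of degree $k$ with leading coefficient $\psi_1(\kappa')^k$. The remainder $\mathcal R_k$ is a polynomial in $w$ whose coefficients are analytic in $(z,u)$ and vanish to second order at $z=0$. This class of remainders is preserved by $D$.

Suppose that $\sum_{k\le l}c_kD^kf(\cdot,u)\equiv0$ with $c_l\ne0$. Set $w=tv$ and let $t\to\infty$. All $z_s$ decay exponentially, and $z_2$ decays strictly the slowest. The part of the sum that is affine in $t$ therefore tends to zero, so it vanishes. What remains is
$$z_2\big(c_l\psi_1(\kappa't\langle v,\delta_2\rangle)^l\delta_2+o(t^l)\big),$$
which is nonzero for large $t$. This is a contradiction. ∎

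**Lemma A.2 (Nondegenerate references).** *Let $M\ge2r+2$, and let $x^{(i)}(u)$ be the exact solutions from the reference initial points. Almost surely, the matrix*
$$G(u)_{kl}=\sum_i\langle D^kf,D^lf\rangle(x^{(i)}(u),u),\qquad0\le k,l\le r,$$
*is positive definite for all $u\in[0,1]$.*

*Proof.* For fixed $u$ the points $x^{(i)}(u)$ are independent and have densities. A nonzero analytic function vanishes only on a null set. By Lemma A.1, each new trajectory therefore almost surely lowers the dimension of a nontrivial kernel. So $r+1$ trajectories suffice at any fixed time.

The determinant formed from the first $r+1$ trajectories is analytic near $[0,1]$ and almost surely nonzero at $0$. It thus has finitely many zeros in $[0,1]$. Conditionally on these trajectories, the next $r+1$ almost surely give a positive definite matrix at each of those zeros. ∎

**Lemma A.3 (Scaled differences).** *If $x(u)$ is the exact solution from $x_0$, then for fixed $k$ and uniformly in $k\le n\le N$,*
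$$h^{-k}\nabla^kf(\bar x_n,u_n)=D^kf(x(u_n),u_n)+O(h).$$
*The same holds with $x(u_n)$ in place of $\bar x_n$.*

*Proof.* For smooth $F(x,u,h)$, the quotient
$$h^{-1}\big[F(x+h(b_0x+b_1f),u+h,h)-F(x,u,h)\big]$$
is smooth up to $h=0$, where it equals $DF$. Apply this $k$ times and use $\bar x_{n-k}=x(u_n)+O(h)$. The second claim is Taylor's theorem. ∎

Expand a rule as $A=\sum_{k=0}^r\eta_k(1-z)^k$, so that $\sum_k\eta_k=1$, and put $\chi_k=h^k\eta_k$. Let $\eta^{(n)},\chi^{(n)}$ correspond to $A_n$, and set $\theta=|\chi^{(r)}|$. From now on the references satisfy the conclusion of Lemma A.2.

**Lemma A.4 (Limit of the bank).** *In regime $p$, $A_n\to A_{r,p}$ uniformly in $n$. Moreover,*
$$|\chi^{(n)}|\le K(h^p+\sqrt\lambda),\qquad\theta\ge h^r/K,\qquad|\chi^{(n)}-\chi^{(r)}|\le Knh\,\theta .$$

*Proof.* By Lemma A.3, the objective (1) equals $\chi^\top G_n\chi+\lambda\Pi(A)$ with $G_n=G(u_n)+O(h)$. The matrices $G_n$ are uniformly positive definite. Testing with $A_{r,p}$ bounds the minimum by $Kh^{2p}+\lambda\Pi(A_{r,p})$. This gives the first inequality, and hence $\eta^{(n)}_k\to0$ uniformly for $k<p$.

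If $p=r$, this identifies the limit. If $p<r$, the same bound gives $\Pi(A_n)\le\Pi(A_{r,p})+o(1)$. The form $\Pi$ is positive definite in $(a_1,\dots,a_r)$, so the $A_n$ are bounded and their only limit point is $A_{r,p}$.

The second inequality follows from $\sum_k\eta_k=1$. For the third, put $y=\chi^{(n)}-\chi^{(r)}$. Both vectors are minimizers over the same affine space with the same convex penalty, so $y^\top(G_n\chi^{(n)}-G_r\chi^{(r)})\le0$. Therefore
$$y^\top G_ny\le y^\top(G_r-G_n)\chi^{(r)}\le Knh\,|y|\,\theta. \qquad∎$$

### A.3 Proofs of the amplification results

*Proof of Theorem 3.1.* Use the coordinates $\mathbf d_n(i)=\nabla^ie_n$, $0\le i<r$, and the identity $\nabla^ie_n=\nabla^ie_{n-1}+\nabla^{i+1}e_n$. At a predicted step $\nabla^re_n=0$, and at an evaluated step $e_n=0$. Hence
$$\mathbf d_n=\begin{cases}\mathbf U\mathbf d_{n-1},&n\text{ predicted},\\-\mathbf V\mathbf d_{n-1},&n\text{ evaluated},\end{cases}\qquad\mathbf U_{ii'}=\mathbb 1\{i\le i'\},\quad\mathbf V_{ii'}=\mathbb 1\{i>i'\}.$$
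The vector $\mathbf d_{n_0}$ is the all-ones vector $\mathbf 1$, and $e_n=\mathbf 1^\top\mathbf d_{n-1}$. Expanding the matrix product gives the word count.

For the upper bound, note that each predicted step $j$ begins a strictly increasing run of $\ell_j+1$ letters. For the lower bound, begin every run with the letter $0$ and choose its other letters freely. ∎

*Proof of Corollary 3.2.* One period acts by $(-1)^C\mathbf T$, where $\mathbf T=\mathbf V^C\mathbf U^P$. If $C\ge r$, then $\mathbf T=0$. Otherwise the rows $i<C$ vanish. The rows $i\ge C$ have positive integer entries, because a word may descend to $0$ and then ascend to $i$.

By Perron's theorem, $\mathbf T$ has a simple, strictly dominant eigenvalue $\rho^L\ge r-C$. If $C=r-1$, it equals $(\mathbf U^P)_{0,r-1}=\binom{P+r-2}{r-1}$, which is $1$ exactly when $P=1$.

For $1{:}1$ we have $2E(z^2)=(1-z)^r+(1+z)^r$. For $r\ge2$ its zeros of least modulus are $\pm i\tan(\pi/2r)$, and for $r=1$ it has no zeros. ∎

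### A.4 Proofs of convergence and divergence

*Proof of Theorem 3.3.* Lemma A.4 gives the limit of the bank. Put $\Delta_n=x_n-\bar x_n$. Since $f$ is globally Lipschitz,
$$\Delta_{n+1}=\Delta_n+hb_1(u_n)e_n+O(h|\Delta_n|),\qquad\text{so}\qquad|\Delta_n|\le Kh\sum_{i<n}|e_i|. \tag{3}$$
Let $\Psi_n=f(x_n,u_n)-f(\bar x_n,u_n)$. At a predicted step,
$$\sum_ja_{n,j}e_{n-j}=-\tau_n-\varphi_n,\qquad\tau_n=\sum_k\chi_k^{(n)}h^{-k}\nabla^kf(\bar x_n,u_n),\qquad\varphi_n=\sum_ja_{n,j}\Psi_{n-j}. \tag{4}$$
Lemmas A.3 and A.4 give $|\tau_n|\le K\theta$, and (3) gives $|\varphi_n|\le Kh\sum_{i<n}|e_i|$.

Group the defects from step $r$ onward into blocks $Z_0,Z_1,\dots$ of length $rL$, with $Z_{-1}=0$. Let $\mathbf H$ be the matrix that advances one block under (2) with the rule $A_{r,p}$. Its spectral radius is $\varrho=\rho^{rL}$. By (4),
$$Z_{k+1}=\mathbf HZ_k+\xi_k,\qquad|\xi_k|\le o(1)|Z_k|+Kh\sum_{i\le k}|Z_i|+K\theta, \tag{5}$$
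uniformly in $k$. The same estimate holds for the entries of an incomplete final block.

**Part (a).** Choose a norm in which $\mathbf H$ is a strict contraction. Iterating (5) gives $|Z_{k+1}|\le Kh\sum_{i\le k}|Z_i|+K\theta$. Gronwall's inequality yields $|Z_k|\le K\theta$, and (3) gives the claim.

**Part (b), step 1: constant forcing excites the fastest mode.** Let $s_n$ be the scalar sequence that vanishes at evaluated steps and satisfies $\sum_ja_js_{n-j}=1$ at predicted steps, with the coefficients of $A_{r,p}$. We claim that $\limsup|s_n|^{1/n}=\rho$.

If $P=1$, then $\sum_js_{r+Lj}\zeta^j=1/((1-\zeta)E(\zeta))$, whose radius of convergence is $\rho^{-L}$.

If $p=r$, a forced prediction acts by $\mathbf d\mapsto\mathbf U\mathbf d+\mathbf 1$. After $j$ periods,
$$\mathbf d=(-1)^C\sum_{i<j}\big((-1)^C\mathbf T\big)^i\,\mathbf V^C\sum_{l<P}\mathbf U^l\mathbf 1 .$$
Pairing with the left Perron vector of $\mathbf T$ gives a nonzero multiple of a geometric sum with ratio $(-1)^C\rho^L$. This proves the claim.

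Split the block space into the generalized eigenspaces of $\mathbf H$ with eigenvalues of modulus $\varrho$, marked $+$, and the others, marked $-$. Fix $\varrho_-\in[1,\varrho)$ above the spectral radius of the second part, and let $0<\varepsilon<\min\{1,(\varrho-\varrho_-)/3\}$. Rescaled real Jordan bases give norms with
$$(\varrho-\varepsilon)|Z^+|\le|\mathbf HZ^+|\le(\varrho+\varepsilon)|Z^+|,\qquad|\mathbf HZ^-|\le\varrho_-|Z^-|.$$
Set $|Z|=\max\{|Z^+|,|Z^-|\}$. Constants may now depend on $\varepsilon$.

The blocks of $s_n$ are $S_k=\sum_{i\le k}\mathbf H^iS_0$, so $|S_k^-|\le K(k+1)\varrho_-^k$. The claim then forces $S_0^+\ne0$. Since $S_k^+=(\mathbf H^{k+1}-I)(\mathbf H-I)^{-1}S_0^+$ on the $+$ part, we have $|S_k^+|\ge(\varrho-\varepsilon)^k/K$ for large $k$.

**Step 2: the initial forcing is nonzero.** Given any subsequence of $N$, pass to a further one along which $\chi^{(r)}/\theta$ tends to a unit vector $\hat\chi$. This choice does not involve $x_0$. By Lemma A.1 and analyticity,
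$$\tau_\infty=\sum_k\hat\chi_kD^kf(x_0,0)\ne0\qquad\text{for almost every }x_0 .$$
Fix such an $x_0$. It suffices to prove the stated limits along this subsequence.

For each fixed $n\ge r$, Lemmas A.3 and A.4 give $\tau_n/\theta\to\tau_\infty$. Induction in (4) then gives $e_n/\theta\to-s_n\tau_\infty$. By step 1 we can fix $k_0$ such that, for large $N$ and with $K$ from (5),
$$|Z_{k_0}^-|\le\varepsilon|Z_{k_0}^+|,\qquad K\theta\le\tfrac12\varepsilon^2|Z_{k_0}^+|,\qquad\sum_{i\le k_0}|Z_i|=O(|Z_{k_0}^+|).$$

**Step 3: the growth persists.** We show for all complete blocks with $k\ge k_0$ that
$$|Z_k^-|\le\varepsilon|Z_k^+|,\qquad(\varrho-2\varepsilon)|Z_k^+|\le|Z_{k+1}^+|\le(\varrho+2\varepsilon)|Z_k^+|. \tag{6}$$
Assume the first statement up to $k$ and the second below $k$. Since $\varrho-2\varepsilon>1$, we have $\sum_{i\le k}|Z_i|=O(|Z_k^+|)$ uniformly in $k$. Hence (5) gives $|\xi_k|\le\varepsilon^2|Z_k^+|$ for large $N$. This proves the second statement at $k$, and
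$$|Z_{k+1}^-|\le\varepsilon(\varrho_-+\varepsilon)|Z_k^+|\le\varepsilon|Z_{k+1}^+|$$
closes the induction.

Let $Z_*$ be the last complete block. Because $h^r/K\le\theta\le K$ and $\varepsilon$ is arbitrary, (6) shows that both $|Z_*|$ and $\max_n|e_n|$ equal $\rho^{N+o(N)}$. Now (3) bounds $|\Delta_n|$ from above, and it also gives $h|e_n|\le K(|\Delta_n|+|\Delta_{n+1}|)$. As $\bar x_n$ is bounded, $\max_n|x_n|=\rho^{N+o(N)}$.

**Step 4: the final point when $p=r$.** The $+$ eigenspace of the matrix $\mathbf H$ is now a line, so the norms can be chosen independently of $\varepsilon$. Let $v_1,v_2,\dots$ list, backwards from the end of a period, the solution of (2) generated by the right Perron vector. Its nonzero entries within a period share one sign, and $v_{i+L}=(-1)^C\rho^{-L}v_i$. Thus $\sum_iv_i\ne0$.

Since $\varepsilon$ is arbitrary, $Z_k^-$ and $\xi_k$ are $o(|Z_k^+|)$ within any bounded distance of the end, including the step to the incomplete block. So there are vectors $c_N\in\mathbb R^d$ with $|c_N|\asymp|Z_*|$ such that $e_{N-i}=v_ic_N+o(|c_N|)$ for each fixed $i$. With one fixed $\varepsilon$, (6) also bounds $|e_{N-i}|/|c_N|$ by a geometric sequence decaying in $i$, uniformly in $N$.

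Sum the recursion in (3). The terms $O(h|\Delta_n|)$ total $O(h^2|c_N|)$, and dominated convergence gives
$$\Delta_N=hb_1(1)\Big(\sum_iv_i\Big)c_N+o(h|c_N|).$$
Hence $|x_N|=\rho^{N+o(N)}$. ∎

*Proof of Corollary 3.4.* Euler's method converges, so Corollary 3.2 and Theorem 3.3 settle every case except $(P,C)=(1,r-1)$, where $r\ge2$. In that case only the lag $r$ is recycled. Lemma A.4 gives $\eta_k^{(n)}=O(h^{r-k})$, so $|a_{n,r}|=1+O(h)$ and $\tau_n=O(h^r)$.

Let $\bar e_n=\max_{i<n}|e_i|$. By (3), $|\Delta_n|\le K\bar e_n$ and $|\nabla\Delta_n|\le Kh\bar e_n$. While $\max_{i\le n}|\Delta_i|\le1$, smoothness of $f$ gives $|\nabla\Psi_n|\le K(|\nabla\Delta_n|+h|\Delta_{n-1}|)$. Therefore $\varphi_n=\sum_k\eta_k^{(n)}\nabla^k\Psi_n=O(h\bar e_n)$, and (4) yields
$$\bar e_{n+1}\le(1+Kh)\bar e_n+Kh^r .$$
Thus $\bar e_n$ and $\Delta_n$ are $O(h^{r-1})$. This also maintains $|\Delta_n|\le1$ for large $N$. ∎

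### A.5 Proofs of the barrier and the masked bound

*Proof of Theorem 3.5.* Let $k=\lfloor r/L\rfloor$ and $Q(t)=\prod_{1\le i\le r,\ L\nmid i}(i-t)$, which has degree $q$. If $A$ has order above $q$, then $\sum_ja_jQ(j)=0$, that is,
$$\sum_{j=0}^ka_{Lj}Q(Lj)=0. \tag{7}$$

For $s=1,\dots,C$ put $t_s=s/L$. Let $\epsilon_s=1$ if $s\le r-Lk$, and $\epsilon_s=0$ otherwise. In terms of rising factorials, the factors of $Q(Lj)$ with $i\equiv s\pmod L$ multiply to
$$L^{k+\epsilon_s}(-1)^j(1-t_s)_j\,(t_s)_{k+\epsilon_s-j}.$$
The numbers $1-t_s$ are a permutation of the $t_s$. So, up to a positive factor independent of $j$,
$$Q(Lj)\ \propto\ (-1)^{Cj}\prod_s(t_s)_j\,(t_s+\epsilon_s)_{k-j}.$$

Let $W_1,\dots,W_C$ be independent, with densities proportional to $(1-w^2)^{t_s-1}(1+w)^{\epsilon_s}$ on $(-1,1)$. Put $X=\prod_s(1-W_s)$ and $Y=\prod_s(1+W_s)$. By the Beta integral, the last displayed product is proportional to $\mathbb E[X^jY^{k-j}]$. Factor $E((-1)^C\zeta)=\prod_{i=1}^k(1-\omega_i\zeta)$, allowing $\omega_i=0$. Then (7) becomes
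$$\mathbb E\prod_{i=1}^k(Y-\omega_iX)=0. \tag{8}$$

Let $F_0=(Y+X)/2$ and $F_1=(Y-X)/2$. These are the sums of the even and of the odd elementary symmetric polynomials in the $W_s$, and
$$Y-\omega X=(1-\omega)F_0+(1+\omega)F_1 .$$
Suppose $\rho\le1$, so that all $|\omega_i|\le1$. A real $\omega$ then gives nonnegative coefficients. So does a conjugate pair, whose product is $|1-\omega|^2F_0^2+2(1-|\omega|^2)F_0F_1+|1+\omega|^2F_1^2$. The product in (8) is therefore $\sum_ic_iF_0^{k-i}F_1^i$, with $c_i\ge0$ not all zero and $c_0=\prod_i(1-\omega_i)$.

Every moment of every $W_s$ is nonnegative. The polynomial $F_0^{k-i}F_1^i$ has nonnegative coefficients and contains the monomial $W_1^i$. Hence the expectation in (8) is at least $\sum_ic_i\,\mathbb EW_1^i$. If $\rho<1$, then $c_0>0$. If $L\nmid r$, then $\epsilon_1=1$ and all moments of $W_1$ are positive. Either case contradicts (8).

Finally, Lagrange extrapolation from the $q$ evaluated lags has order $q$ and $E=1$. ∎

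*Proof of Corollary 3.6.* Testing the masked regression with this Lagrange rule bounds its minimum by $K(h^{2q}+\lambda)$. Thus $|\chi^{(n)}|\le K(h^q+\sqrt\lambda)$.

We check that the bank is bounded. If $\lambda\ge h^{2q}$, then $\Pi(A_n)\le K$. Otherwise $\eta_0^{(n)},\dots,\eta_{q-1}^{(n)}$ are bounded, and they determine the $q$ free coefficients through a fixed nonsingular Vandermonde system.

For a masked rule, (4) reads $e_n=-\tau_n-\varphi_n$. So $|e_n|\le K(h^q+\sqrt\lambda)+Kh\sum_{i<n}|e_i|$. Gronwall's inequality and (3) finish the proof. ∎

### A.6 Proofs of the spectral results

We use the theorems of Szegő and Baxter [13] in the following form. Suppose $S$ is positive with absolutely summable Fourier coefficients. Then the least-squares rules $A^{(r)}$ converge uniformly on the closed unit disk to a function $A$ with no zeros there, and
$$A(0)=1,\qquad|A(e^{i\omega})|^2=\frac{R_1^2}{S(\omega)},\qquad\log R_1^2=\frac1{2\pi}\int_{-\pi}^\pi\log S .$$

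*Proof of Theorem 3.7.* The growth factor $\rho(A^{(r)})$ is the reciprocal of the least modulus of a zero of $A^{(r)}(z)+A^{(r)}(-z)$. The limiting function vanishes exactly where $\Gamma(z)=A(z)/A(-z)$ equals $-1$.

The coefficients of $A$ are real, so $|\Gamma|=1$ on the imaginary axis. On the open right half of the unit circle, $\log|\Gamma|=-\gamma/2<0$. By the maximum principle, $|\Gamma|<1$ at all points of the closed disk with $\operatorname{Re}z>0$. Since $\Gamma(-z)=1/\Gamma(z)$, all solutions of $\Gamma=-1$ in the closed disk are purely imaginary.

Apply the Schwarz integral formula to $\log\Gamma$, which vanishes at $0$. Using $\gamma(-\omega)=\gamma(\omega)=-\gamma(\pi-\omega)$, we obtain
$$\log\Gamma(z)=-\frac1{2\pi}\int_0^{\pi/2}\gamma(\omega)\frac{4z(1-z^2)\cos\omega}{(1+z^2)^2-4z^2\cos^2\omega}\,d\omega .$$
At $z=i\tan(\vartheta/2)$ this equals $-i\Phi(\vartheta)$, and the identity extends to $\vartheta=\pi/2$ by monotone convergence. The function $\Phi$ increases strictly and continuously from $0$ to $\Theta/\pi$.

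If $\Theta<\pi^2$, there is no zero in the closed disk, and uniform convergence gives stability for large $r$. If $\Theta>\pi^2$, the zeros of least modulus are $\pm i\tan(\vartheta/2)$ with $\Phi(\vartheta)=\pi$. They lie in the open disk, so Hurwitz's theorem gives the stated limit. ∎

*Proof of Corollary 3.8.* The subsampled sequence has spectral density $\frac12[S(\omega/2)+S(\pi-\omega/2)]$. Szegő's formula for both sequences gives
$$\log\frac{R_2^2}{R_1^2}=\frac2\pi\int_0^{\pi/2}\log\cosh\frac\gamma2\,d\omega<\frac1\pi\int_0^{\pi/2}\gamma\,d\omega<\frac\Theta\pi .$$
So $R_2/R_1\ge e^{\pi/2}$ forces $\Theta>\pi^2$.

For sharpness, let $\gamma$ on $[-\pi/2,\pi/2]$ be a smooth nonnegative even bump at $0$ plus a small positive multiple of $\cos\omega$. Extend it by $\gamma(\pi-\omega)=-\gamma(\omega)$ and take $S=e^{\gamma/2}$. Let the width of the bump and the multiple tend to zero while $\Theta\uparrow\pi^2$. Since $\log\cosh t\ge t-\log2$ on the shrinking support of the bump, $\log(R_2^2/R_1^2)\to\pi$. Each of these models is stable for large $r$ by Theorem 3.7. ∎
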